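# Sharp Rates for Weighted Nearest-Neighbor Entropy Estimation

Claude

*Autonomous unpublished manuscript*

### Beyond Positive Densities via Mass Profiles and Signed Weights

## Abstract

The Kozachenko–Leonenko estimator computes differential entropy from nearest-neighbor distances. For $d$-dimensional densities of Hölder smoothness $s\le2$ that may vanish, Jiao, Gao and Han (2018) bounded its error by $n^{-s/(s+d)}\log n+n^{-1/2}$. They conjectured that the logarithm is unnecessary, and left open whether weighted versions of the estimator can exploit smoothness $s>2$.

We settle both questions. For every $s$ and $d$, the worst-case error of the unweighted estimator over a Hölder ball has exact order $n^{-s/(s+d)}+\rho_n$. Here $\rho_n$ equals $n^{-1/2}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$.

We then give explicit signed weights on $O(\log n)$ neighbors that attain the exponent $\alpha=\min\{s/(s+d),\,3/(d+2),\,1/2\}$, with error $(n\log n)^{-\alpha}$ when $\alpha<1/2$. Over Lipschitz balls this is the minimax rate, including the logarithm, whenever $d\le4$ or $s<3d/(d-1)$.

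Finally, polynomially bounded weights cannot improve the exponent $3/(d+2)$, even for trigonometric densities of degree one. Weighting therefore gives uniform root-$n$ consistency over smooth, possibly vanishing densities exactly in dimensions up to four.

## 1. Introduction: From a Single Neighbor to Signed Ensembles

The estimator of Kozachenko and Leonenko (1987) needs no bandwidth and underlies widely used estimators of mutual information (Kraskov et al., 2004). Its bias can be reduced by combining several neighborhood sizes or sample sizes (Sricharan et al., 2013; Moon et al., 2017; Delattre and Fournier, 2017). Berrett et al. (2019) showed that suitable weights make it efficient in every dimension. These results assume that the density is bounded below, or that its derivatives are controlled relative to its value.

Under smoothness alone the problem is harder. Han et al. (2020) found the minimax rate $(n\log n)^{-s/(s+d)}+n^{-1/2}$ over Lipschitz balls with $s\le2$. Their estimator uses kernel smoothing, polynomial approximation and a bandwidth that depends on $s$.

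The closest earlier work is Jiao et al. (2018). They proved that the nearest-neighbor estimator has error $O(n^{-s/(s+d)}\log n+n^{-1/2})$ over Hölder balls with $s\le2$, and conjectured that the logarithm can be removed. They did not expect the unweighted estimator to benefit from $s>2$, and suggested that jackknife combinations might. This leads to the question studied here:

> *When a smooth density is allowed to vanish, how accurate is the nearest-neighbor entropy estimator, and how much can weighting improve it?*

The bias of every weighted estimator is an integral of one function, the *mass profile* of the density, against a kernel determined by the weights. We analyze the profile near zeros of the density. We then choose signed weights whose kernel concentrates on balls of mass $1/(n\log n)$.

Gaining a factor $\log n$ in effective sample size through signed coefficients is a known phenomenon for discrete distributions (Wu and Yang, 2016; Orlitsky et al., 2016; Hao and Orlitsky, 2020). Here we obtain it directly from neighbor distances.

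### Contributions

1. We determine the worst-case rate of the unweighted estimator over every Hölder ball, which proves the conjecture of Jiao et al. on its rate (Theorem 4.1).
2. We construct weighted nearest-neighbor estimators that are minimax up to constants over Lipschitz balls with $d\le4$ or $s<3d/(d-1)$. For $d\ge5$ the weights depend only on $n$ and $d$ (Theorem 4.3 and Corollary 4.4).
3. We show that weighting saturates at the exponent $3/(d+2)$ (Theorem 4.5).

### Organization of the Paper

Section 2 introduces the estimators and the mass profile. Section 3 decomposes the profile. Section 4 proves the main theorems, and Section 5 discusses their consequences and limits.

## 2. Weighted Estimators and the Mass Profile: Definitions and Assumptions

### 2.1 Weighted Estimators

As in Jiao et al. (2018), we work on the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$. Let $V(r)$ be the volume of a geodesic ball $B(x,r)$. Then $V(r)=vr^d$ for $r\le1/2$, where $v$ is the volume of the Euclidean unit ball, and $V(r)/r^d$ is nonincreasing.

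Let $X_1,\dots,X_n$ be independent with law $P$ and density $f$. The target is $H(f)=-\int f\log f$. Write $R_{ik}$ for the distance from $X_i$ to its $k$th nearest neighbor, and $\psi$ for the digamma function. For deterministic weights $w\in\mathbb R^N$, set

$$
\hat H_k=\frac1n\sum_{i=1}^n\log V(R_{ik})+\psi(n)-\psi(k),\qquad \hat H_w=\sum_{k=1}^Nw_k\hat H_k .
$$

The common variant with $\log n$ in place of $\psi(n)$ differs from $\hat H_k$ by $O(1/n)$.

**Definition 2.1 (Kernel and mass profile).** The *kernel* of $w$ is
$$W_w(t)=e^{-t}\sum_{k=1}^Nw_k\frac{t^{k-1}}{(k-1)!},\qquad t>0 .$$
For $0<u<1$, let $r_u(x)$ be the least radius with $P(B(x,r_u(x)))=u$, and put $\bar f_u(x)=u/V(r_u(x))$. The *mass profile* of $f$ is
$$b(u)=\int f\log(f/\bar f_u).$$
We set $b(u)=0$ for $u\ge1$.

### 2.2 Standing Assumptions

Let $s>0$ and $2\le p\le\infty$, and write $D_yf=f(\cdot+y)-f$. The class $\mathcal F_{s,p}(L)$ consists of the densities satisfying

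$$
\|f\|_p\le L,\qquad \|D_y^{\lceil s\rceil}f\|_p\le L|y|^s\quad\text{for all }y\in\mathbb R^d .
$$

It is a Lipschitz ball for $p<\infty$ and, up to a change of $L$, a Hölder ball for $p=\infty$. The classes shrink as $p$ or $s$ increases, again up to a change of $L$. The risk of an estimator is

$$
\mathcal R(\hat H)=\sup_{f\in\mathcal F_{s,p}(L)}\big(\mathbb E(\hat H-H(f))^2\big)^{1/2}.
$$

Constants in $\lesssim$ and $O(\cdot)$ may depend on $s,p,d,L$, and $n$ is sufficiently large. Put

$$
\gamma=\frac3{d+2},\qquad \alpha=\min\Big\{\frac s{s+d},\ \gamma,\ \frac12\Big\}.
$$

We call the parameters *borderline* if $d\ge5$, $s=3d/(d-1)$ and $p<\infty$.

We use the following lower bounds of Han et al. (2020); see their Theorem 1, and Theorem 2 of Jiao et al. (2018). For every $s>0$ and $L\ge L_0(s,p,d)$, every estimator satisfies

$$
\mathcal R(\hat H)\gtrsim n^{-1/2}+
\begin{cases}(n\log n)^{-s/(s+d)},&p<\infty,\\ n^{-s/(s+d)}(\log n)^{-(s+2d)/(s+d)},&p=\infty.\end{cases}
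\tag{1}
$$

The first bound is stated there for densities supported in the unit cube. Periodization transfers it to $\mathbb T$, changing only $L_0$.

Let $g_t$ be the Fourier partial sum of $f$ over frequencies $|\nu|\le1/t$. Averaging the smoothness condition over $|y|\le t$ and applying Parseval's identity gives
$$\sum_\nu|\hat f(\nu)|^2\min(1,t|\nu|)^{2\lceil s\rceil}\lesssim t^{2s}.$$
Consequently, for integers $j\ge0$ and all $t>0$,

$$
\|\nabla^j(f-g_t)\|_2\lesssim t^{s-j}\quad(j<s),\qquad \|\nabla^jg_t\|_2\lesssim t^{s-j}\quad(j\ge s).
\tag{2}
$$

We write $\mathcal M$ for the Hardy–Littlewood maximal operator, which is bounded on $L^2(\mathbb T)$.

### 2.3 The Risk under General Weights

**Lemma 2.2.** If $\|f\|_2\le L$, then uniformly in $0<u<1$ and $r,\lambda>0$,

$$
P\{r_u>r\}\lesssim ur^{-d},\qquad P\{\bar f_u<\lambda\}\lesssim\lambda,\qquad \int f\log^2\bar f_u\lesssim1,\qquad |b(u)|\lesssim1 .
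$$

*Proof.* We may assume $r\le\sqrt d/2$. Partition $\mathbb T$ into $O(r^{-d})$ cubes of diameter at most $r$. A cube containing a point with $r_u>r$ has mass at most $u$, which proves the first bound.

The second event is empty if $u\ge\lambda$. Otherwise apply the first bound with $V(r)=u/\lambda$, using $V(r)\le vr^d$.

The second bound controls $\int f\log^2\bar f_u$ on $\{\bar f_u<1\}$. Elsewhere $\log^2\bar f_u\le\bar f_u\le\mathcal Mf$, and $\int f\mathcal Mf\lesssim1$. The last bound follows because $0\le\int f\log f\le\log\|f\|_2^2$. ∎

The next proof uses the Beta representation and the Efron–Stein argument of Biau and Devroye (2015) and Jiao et al. (2018), keeping track of the dependence on $k$.

**Proposition 2.3.** Suppose $\|f\|_2\le L$, $\sum_kw_k=1$ and $N(N+1)\le n/2$. Then

$$
\bigg(\mathbb E\Big(\hat H_w-H(f)-\int_0^\infty W_w(t)\,b(t/n)\,dt\Big)^2\bigg)^{1/2}\lesssim\frac{\|w\|_1N^{3/2}}{\sqrt n}.
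$$

*Proof.* By the triangle inequality it suffices to treat one $\hat H_k$.

*Mean.* Given $X_1$, the variable $U_k=P(B(X_1,R_{1k}))$ has law $\mathrm{Beta}(k,n-k)$. Almost surely $R_{1k}=r_{U_k}(X_1)$, so $V(R_{1k})=U_k/\bar f_{U_k}(X_1)$. Since $\mathbb E\log U_k=\psi(k)-\psi(n)$,
$$\mathbb E\hat H_k-H(f)=\mathbb Eb(U_k).$$
The density of $nU_k$ at $t$ is at most $e^{(k+1)t/n}$ times the $\mathrm{Gamma}(k)$ density. The total variation distance between the two laws is therefore at most $(1-\frac{k+1}n)^{-k}-1\lesssim k^2/n$. As $b$ is bounded, replacing one law by the other costs $O(k^2/n)$.

*Variance.* Put $\xi_{ik}=\log(nV(R_{ik}))$. The facts $\mathbb E(nU_k)=k$ and $\Pr(nU_k\le t)\le t$, together with Lemma 2.2, give $\mathbb E\xi_{1k}^2\lesssim k$.

Deleting $X_1$ changes $\sum_i\xi_{ik}$ by
$$Z=\xi_{1k}+\sum_{i\in\mathcal N}(\xi_{ik}-\xi_{i,k+1}),$$
where $\mathcal N$ indexes the points having $X_1$ among their $k$ nearest neighbors. The cone argument of Stone (1977), applied to the shortest lifts of the vectors $X_i-X_1$, gives $|\mathcal N|\lesssim k$. By exchangeability, $\mathbb E\sum_{i\in\mathcal N}\xi_{ij}^2=k\,\mathbb E\xi_{1j}^2$ for $j=k,k+1$. Cauchy–Schwarz now gives $\mathbb EZ^2\lesssim k^3$, and the Efron–Stein inequality gives $\mathrm{Var}(\hat H_k)\lesssim k^3/n$. ∎

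### 2.4 Interpretation

The variance stays small even for weights of size $n^{\varepsilon}$. The design problem is therefore to make $\int W_w(t)b(t/n)\,dt$ small, which requires knowing the shape of $b$ near zero.

## 3. A Refined Decomposition of the Mass Profile

### 3.1 Setup and Notation

Assume $s\le4$. Fix a sufficiently small $u>0$, and put

$$
h=u^{1/(s+d)},\qquad C_1=(4/v)^{1/d},\qquad c_0=\frac1{2(d+2)} .
$$

We choose a smooth approximation $g$ and an error envelope $M$.

- If $p=\infty$ and $s>2$, take $g=f$ and $M=Ch^s$.
- Otherwise, take $g=g_h$ and $M=h^s+2\mathcal M(f-g)+Ch^4\mathcal M(|\nabla^4g|)$.

The use of maximal functions here follows Han et al. (2020). Let $\mathsf A_rf(x)$ be the average of $f$ over $B(x,r)$. For large enough $C$, Taylor's formula and (2) give $M\ge h^s$, $|f-g|\le M$, $\|M\|_2\lesssim h^s$, and

$$
|\mathsf A_rf-f-c_0r^2\Delta g|\le M\qquad(0<r\le C_1h).
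\tag{3}
$$

Pointwise statements are understood almost everywhere. Finally, define

$$
F=f+M,\qquad z=u^{2/d}F^{-1-2/d}\Delta g,\qquad J=\int F\log(1+z^2).
$$

### 3.2 The Decomposition

**Theorem 3.1 (Curvature term and remainder).** There are constants $C_2,\varepsilon_0>0$, depending only on $d$, with the following property. Let

$$
G=\{F>C_2M,\ |z|\le\varepsilon_0\},\qquad \Lambda_u=c_0v^{-2/d}\int_GF^{-2/d}\Delta g .
$$

Then, uniformly over $u\le m\le2u$,
$$b(m)=-\Lambda_u\,m^{2/d}+O(h^s+J).$$

*Proof.* Put $y=\bar f_m/F$ and $t=c_0(m/(uv))^{2/d}z$. Choose $\varepsilon_0$ so that $|z|\le\varepsilon_0$ implies $|t|\le1/12$ for all $m\le2u$.

If $y\ge1/2$, then $V(r_m)\le4h^d$, so $r_m\le C_1h$. In that case (3) gives

$$
-2M/F\le y-1-t\,y^{-2/d}\le0 .
\tag{4}
$$

In particular, $y\le1+|t|$ everywhere.

Applying (3) at $r=C_1h$ and using $\mathsf A_rf\ge0$ shows that $z\ge-C(h^s/F)^{2/d}$. We can therefore choose $C_2\ge12$ so that $F>C_2M$ implies $z\ge-\varepsilon_0$. At such a point, consider $r=(2m/(vF))^{1/d}\le C_1h$. By (3),
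$$\mathsf A_rf\ge F-2M+2^{2/d}tF\ge F/2 .$$
Thus $B(x,r)$ has mass at least $m$, and $y\ge1/2$.

The integrand of $b(m)$ is $\beta=f\log(f/F)-f\log y$. Its first term has absolute value at most $M$. We distinguish three regions.

*On $G$.* Here (4) gives $|y-1|\le4|t|+2M/F\le1/2$, and then $\log y=t+O(t^2+M/F)$. Hence
$$\beta=-Ft+O\big(M+F\log(1+z^2)\big).$$

*Where $F>C_2M$ and $z>\varepsilon_0$.* The bounds $1/2\le y\le1+|t|$ give $|\beta|\lesssim M+F\log(1+z^2)$.

*Where $F\le C_2M$.* The bound $y\le1+|t|$ gives $-\beta\lesssim M+F\log(1+z^2)$. In the other direction,
$$\beta\le f\log_+(f/h^s)+f\log_+(h^s/\bar f_m)\le C_2^2M^2/h^s+f\log_+(h^s/\bar f_m).$$
The first term on the right integrates to $O(h^s)$. By Lemma 2.2, the second integrates to
$$\int_0^\infty P\{\bar f_m<h^se^{-\tau}\}\,d\tau\lesssim h^s .$$

Adding the three regions and using $\int_GFt=\Lambda_um^{2/d}$ completes the proof. ∎

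### 3.3 Controlling the Remainder

The remainder $J$ comes from points where the density is small relative to its curvature. We bound their measure by a sublevel estimate of van der Corput type (see Carbery et al., 1999).

**Lemma 3.2.** Let $g$ be convex and $C^2$ on an interval. If $|g|\le\tau$ and $g''\ge a>0$ on a measurable subset $S$, then $|S|\lesssim\sqrt{\tau/a}$.

*Proof.* Choose $x_1<x_2<x_3$ in $S$ so that each of the two intervals between them contains at least a quarter of the measure of $S$. By reflection, assume $x_3-x_2\ge x_2-x_1$. At $x_2$, the chord of $g$ over $[x_1,x_3]$ exceeds $g$ by at most $2\tau$. By Green's formula, it exceeds $g$ by at least
$$\frac12\int_{x_1}^{x_2}(x-x_1)g''(x)\,dx\ge\frac a4\Big(\frac{|S|}4\Big)^2 .\qquad∎$$

The next proof uses positivity to bound negative curvature, in the manner of Glaeser (1963). Splitting into intervals on which a derivative has constant sign is a device also used by Ghisi and Gobbino (2013).

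**Proposition 3.3.** Suppose that either $d\le4$ and $s\le d$, or $d\ge5$ and $s<4$. If the parameters are not borderline, then $J\lesssim h^s+u^\gamma$.

*Proof.* It suffices to bound $J$ with $\Delta g$ replaced by a single derivative $\varphi=\partial_i^2g$ in the definition of $z$. Since $F\ge h^s$,
$$F\log(1+z^2)\le F|z|\le h^2|\varphi| .$$
By (2), this settles $s\le2$. From now on $s>2$, and hence $d\ge3$. The same inequality shows that the set $\{|\varphi|\le h^{s-2}\}$ contributes at most $h^s$.

*Step 1: negative curvature.* For $\delta\ge h$ put
$$T_\delta(x)=|f(x+\delta e_i)+f(x-\delta e_i)-2f(x)-\delta^2\varphi(x)| .$$
Then $\|T_\delta\|_2\lesssim\delta^s$. When $p=\infty$, this is Taylor's formula. Otherwise it follows from (2) and
$$\|T_\delta\|_2\lesssim\|f-g_\delta\|_2+\delta^4\|\nabla^4g_\delta\|_2+\delta^2\|\nabla^2(g_h-g_\delta)\|_2 .$$

Since $f\ge0$, the negative part of $\varphi$ satisfies
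$$\varphi_-\le(2F+T_\delta)/\delta^2.\tag{5}$$
The integral of $Fz^2$ over $\{\varphi<0,\ \delta^s\le F<(2\delta)^s\}$ is therefore $O(u^{4/d}\delta^{s-4-4s/d})$. The exponent of $\delta$ is negative, so summing over $\delta=h,2h,4h,\dots$ gives $O(h^s)$.

*Step 2: one interval of convexity.* Restrict to a circle parallel to $e_i$. On it $\varphi$ has mean zero, so each component $I$ of $\{\varphi>0\}$ is an interval at whose endpoints $\varphi$ vanishes. Put $A_I=\sup_I\varphi$. Because $|g|\le F$, Lemma 3.2 gives

$$
\big|\{x\in I:\ a<\varphi\le2a,\ \tau<F\le2\tau\}\big|\lesssim\sqrt{\tau/a}.
\tag{6}
$$

On this set $z\asymp(\tau_a/\tau)^{1+2/d}$, where $\tau_a=(a^du^2)^{1/(d+2)}$. Let $\vartheta=1-\gamma>0$. Summing over dyadic $\tau$ and dyadic $a<A_I$ yields

$$
\int_IF\log(1+z^2)\lesssim\sum_a\sum_\tau\frac{\tau^{3/2}}{a^{1/2}}\log\Big(1+\Big(\frac{\tau_a}\tau\Big)^{2+4/d}\Big)
\lesssim\sum_a\frac{\tau_a^{3/2}}{a^{1/2}}\lesssim u^\gamma A_I^\vartheta .
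$$

*Step 3: summing over intervals.* Let $\Sigma$ be the average, over the parallel circles, of $\sum_{I:\,A_I>h^{s-2}}A_I^\vartheta$. Since $u^\gamma h^{(s-2)\vartheta-1}=h^s$, it remains to prove

$$
\Sigma\lesssim1+h^{(s-2)\vartheta-1}.
\tag{7}
$$

If $p=\infty$, then $A_I\lesssim|I|^{s-2}$, by Hölder continuity and, when $s>3$, Rolle's theorem. Thus $\sum_IA_I^{1/(s-2)}\lesssim1$, which implies (7). For $p<\infty$ there are three cases.

*Case $2<s\le3$.* We have $\sum_IA_I\le\int|\varphi'|$, whose average is $O(h^{s-3})$ by (2). Therefore $\Sigma\lesssim h^{(s-2)(\vartheta-1)}h^{s-3}$, which gives (7).

*Case $3<s<4$.* Intervals with $A_I>1$ contribute at most $\|\varphi'\|_1\lesssim1$. For $h^{s-2}\le a\le1$, divide each circle into equal cells of length $\delta\in[a^{1/(s-2)},2a^{1/(s-2)}]$, and let $\Pi$ denote averaging over cells. Comparison with $g_\delta$, Poincaré's inequality and (2) give $\|\varphi'-\Pi\varphi'\|_1\lesssim\delta^{s-3}$.

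At most $1/\delta$ intervals contain a cell endpoint. Any other interval lies in one cell and has $\int_I\varphi'=0$, so
$$A_I\le\int_I|\varphi'|\le2\int_I|\varphi'-\Pi\varphi'| .$$
The average number of intervals with $A_I>a$ is thus $O(\delta^{-1}+\delta^{s-3}/a)=O(a^{-1/(s-2)})$. Summing over dyadic $a$ proves (7) unless $(s-2)\vartheta=1$, which is the borderline case.

*Case $s=d=4$.* Here $\vartheta=1/2$. Rolle's theorem gives $A_I\le|I|\int_I|\varphi''|$. Hence $\sum_IA_I^{1/2}\le(\int|\varphi''|)^{1/2}$, whose average is bounded by (2). ∎

**Corollary 3.4 (Two-scale relation).** For all non-borderline parameters, including $s>4$,

$$
\big|b(m)-(m/u)^{2/d}b(u)\big|\lesssim u^\alpha\qquad(0<u\le m\le2u).
\tag{8}
$$

*Proof.* If $d\le4$, replace $s$ by $\min(s,d)$. If $d\ge5$ and $s\ge4$, replace $s$ by $3.9$. Neither step changes $\alpha$. For small $u$, apply Theorem 3.1 at $m$ and at $u$, and then Proposition 3.3. For other $u$, use that $b$ is bounded. ∎

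### 3.4 Interpretation

Where a density vanishes quadratically along a hypersurface, a ball of mass $u$ has radius of order $r=u^{1/(d+2)}$. The layer of that width has mass of order $r^3=u^\gamma$. Corollary 3.4 shows that, beyond the cost $u^{s/(s+d)}$ of roughness, no zero set affects the rate more than this one does.

## 4. Main Theorems: When Weighting Helps and Where It Stops

### 4.1 A Single Neighbor as the Baseline

Recall that $\rho_n$ is $n^{-1/2}$ for $d\le3$, $n^{-1/2}\log n$ for $d=4$, and $n^{-2/d}$ for $d\ge5$.

**Theorem 4.1 (Exact rate without weights).** For every fixed $k$, every $s>0$ and all sufficiently large $L$,
$$\mathcal R(\hat H_k)\asymp n^{-s/(s+d)}+\rho_n ,$$
with constants that may depend on $k$. The upper bound holds for every $L$. In the single case $d\ge5$, $s=2d/(d-2)$, $p<\infty$, the upper bound carries an additional factor $\log n$.

For $p=\infty$ and $s\le2$, this is the conjectured bound $n^{-s/(s+d)}+n^{-1/2}$.

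*Proof of the upper bound.* In the borderline case, decrease $s$ slightly, which does not change the claimed rate. Iterating (8) until the mass reaches one gives
$$|b(u)|\lesssim u^\alpha\sum_{j\ge0:\,2^ju<1}2^{j(\alpha-2/d)} .\tag{9}$$
The right side is $O(u^{\min(\alpha,2/d)})$ if $\alpha\ne2/d$, and $O(u^\alpha\log(2/u))$ otherwise. Equality $\alpha=2/d$ occurs only for $d=4$, $s\ge4$, and for $d\ge5$, $s=2d/(d-2)$. Proposition 2.3 now gives the claim, except that the logarithm must still be removed in the last case when $p=\infty$.

In that case it suffices, by Theorem 3.1 and Proposition 3.3, to show $\int F^{-2/d}|\varphi|\lesssim1$ for $\varphi=\partial_i^2f$. Here $T_\delta\lesssim\delta^s$ pointwise, so (5) with $\delta=F^{1/s}$ gives $\varphi_-\lesssim F^{1-2/s}=F^{2/d}$. On a component $I$ of $\{\varphi>0\}$, we use (6), $d>4$ and $A_I\lesssim|I|^{4/(d-2)}$:

$$
\int_IF^{-2/d}\varphi\lesssim\sum_{a<A_I}\sum_\tau a\,\tau^{-2/d}\min\{|I|,\sqrt{\tau/a}\}\lesssim A_I^{1-2/d}|I|^{1-4/d}\lesssim|I| .
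$$

Summing over $I$ finishes the upper bound.

*Proof of the lower bound.* It suffices to take $p=\infty$. The term $n^{-1/2}$ follows from (1).

*The term $\rho_n$ for $d\ge5$.* Apply Theorem 3.1 with $s=4$ to $f=1-\frac12\cos2\pi x_1$. For small $u$ we have $G=\mathbb T$ and $h^4+J=o(u^{2/d})$. Hence $-b(u)/u^{2/d}$ is bounded, and as $u\to0$ it converges to a positive multiple of
$$\int f^{-2/d}\Delta f=\frac2d\int f^{-1-2/d}|\nabla f|^2>0 .$$
Dominated convergence and Proposition 2.3 give a bias of order $n^{-2/d}$.

*The term $\rho_n$ for $d=4$.* Take $f=1-\cos2\pi x_1$ and $s=4$, with $|x_1|\le1/2$. Then $F\asymp x_1^2+u^{1/2}$ and $G\supset\{|x_1|\ge Cu^{1/6}\}$. The function $F^{-1/2}\Delta f$ is positive for $|x_1|<1/4$ and bounded elsewhere. Thus $\Lambda_u\ge c\log(1/u)-C$. By Proposition 3.3,
$$b(u)\le-c\sqrt u\log(1/u)+C\sqrt u .$$
After enlarging $C$, this holds for all $u>0$. Proposition 2.3 gives a bias of order $n^{-1/2}\log n$.

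*The term $n^{-s/(s+d)}$.* Let $f_*$ be a smooth density supported in $\{0\le x_1\le1/4\}$. Let $\zeta_0,\zeta_1$ be smooth densities, compactly supported in $(0,1)^d$, with different entropies. Choose $h\asymp(\varepsilon/n)^{1/(s+d)}$ with $1/h\in4\mathbb N$. Tile the slab $\{1/2\le x_1\le3/4\}$ by cubes $Q$ of side $h$ with corners $x_Q$, and put

$$
f_j=(1-h^s)f_*+4h^s\sum_Q\zeta_j\big((\cdot-x_Q)/h\big),\qquad j=0,1 .
$$

These densities have bounded Hölder norms, and their entropies differ by $h^s|H(\zeta_0)-H(\zeta_1)|$.

Couple the two samples so that corresponding points either coincide in the support of $f_*$ or lie in the same cube. The two values $R^{(0)},R^{(1)}$ of $R_{1k}$ then differ by at most $2\sqrt d\,h$. Therefore
$$Z=\log\frac{V(R^{(0)})}{V(R^{(1)})}\quad\text{satisfies}\quad|Z|\lesssim\sum_{j=0}^1(h/R^{(j)})^{1/2}.$$

Given that $X_1$ lies in the tiled slab, $\Pr(R^{(j)}\le th)\lesssim\varepsilon t^d$ whenever $th<1/4$. The conditional mean of $|Z|$ is thus $O(\varepsilon^{1/(2d)}+h^{1/2})$. If $X_1$ lies in the support of $f_*$, then $Z=0$ unless both radii are at least $1/4$. That event has probability $O(k/n)$ by Lemma 2.2. Altogether,
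$$|\mathbb E_{f_0}\hat H_k-\mathbb E_{f_1}\hat H_k|=|\mathbb EZ|\lesssim h^s(\varepsilon^{1/(2d)}+h^{1/2})+k/n .$$
For small fixed $\varepsilon$ and large $n$, this is less than half the entropy difference. One of the two biases is then at least a constant multiple of $h^s$. ∎

### 4.2 Laguerre Weights

We use the classical Fejér–Jackson device of squaring a polynomial to obtain a concentrated nonnegative kernel. Let
$$\mathsf L_K^{(2)}(t)=\sum_{j=0}^K\binom{K+2}{j+2}\frac{(-t)^j}{j!}$$
be the generalized Laguerre polynomial. For $K\ge1$, define $w^{(K)}\in\mathbb R^{2K+1}$ as the weight vector with kernel

$$
W_K(t)=\frac{e^{-t}\,\mathsf L_K^{(2)}(t)^2}{Z_K},\qquad Z_K=\sum_{j=1}^{K+1}j^2 .
$$

**Lemma 4.2.** The kernel $W_K$ is a probability density with mean $3/(2K+3)$, and $\sup W_K\lesssim K$. The weights sum to one, and $\|w^{(K)}\|_1\le9^{K+1}$.

*Proof.* We use three standard facts (Szegő, 1975), valid for integers $a\ge0$ and for $t\ge0$:

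$$
\int_0^\infty t^ae^{-t}\mathsf L_i^{(a)}\mathsf L_j^{(a)}\,dt=\frac{(j+a)!}{j!}\mathbf 1_{i=j},\qquad
\mathsf L_K^{(a+1)}=\sum_{j=0}^K\mathsf L_j^{(a)},\qquad |\mathsf L_j^{(0)}(t)|\le e^{t/2}.
$$

The expansion $\mathsf L_K^{(2)}=\sum_j(K+1-j)\mathsf L_j^{(0)}$ gives $\sum_kw^{(K)}_k=\int W_K=1$ and $W_K\lesssim K^4/Z_K\lesssim K$. The expansion $\mathsf L_K^{(2)}=\sum_j\mathsf L_j^{(1)}$ gives
$$\int tW_K(t)\,dt=Z_K^{-1}\sum_{j=1}^{K+1}j=\frac3{2K+3}.$$
Finally, using $\binom{i+j}i\le2^{i+j}$,

$$
\|w^{(K)}\|_1\le\sum_{i,j}\binom{K+2}{i+2}\binom{K+2}{j+2}\binom{i+j}i\le\Big(\frac{3^{K+2}}4\Big)^2\le9^{K+1}.\qquad∎
$$

For $d\le3$, set $w^\star_K=w^{(K)}$.

For $d\ge4$ we also cancel the curvature term, using the first of the moment constraints of Berrett et al. (2019). Let $\sigma_K=\int t^{2/d}W_K(t)\,dt$. Jensen's inequality and the bound on $\sup W_K$ give $\sigma_K\asymp K^{-2/d}$. Fix an integer $q=q(d)$ such that $\sigma_{qK}\le\sigma_K/2$ for all $K$, and set

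$$
w_K^\star=\frac{\sigma_K\,w^{(qK)}-\sigma_{qK}\,w^{(K)}}{\sigma_K-\sigma_{qK}},
$$

where the shorter vector is padded with zeros.

**Theorem 4.3 (Gain from signed weights).** There is a constant $C_d\ge e$, depending only on $d$, such that for all non-borderline parameters and $1\le K\le\log n$,
$$\mathcal R(\hat H_{w_K^\star})\lesssim(nK)^{-\alpha}+C_d^K\,n^{-1/2}.$$

*Proof.* By Lemma 4.2, the error term in Proposition 2.3 is $O(C_d^Kn^{-1/2})$. It remains to bound the integral of the profile.

If $d\le3$, then $\alpha<2/d$, and (9) gives $|b(u)|\lesssim u^\alpha$. By Jensen's inequality,
$$\int W_K(t)\,|b(t/n)|\,dt\lesssim(nK)^{-\alpha}.$$

Now let $d\ge4$ and $u_0=1/(nK)$. We claim that

$$
\big|b(u)-(u/u_0)^{2/d}b(u_0)\big|\lesssim u_0^\alpha\,(1+u/u_0)\qquad(u>0).
\tag{10}
$$

Apply (8) along the points $m_j=2^j\min(u,u_0)$ that lie below $\max(u,u_0)$. This bounds the left side by a constant times $\sum_jm_j^\alpha(u/m_j)^{2/d}$. If $u\le u_0$, the sum is at most $u_0^\alpha\sum_j2^{-2j/d}$. If $u>u_0$, it has at most $1+\log_2(u/u_0)$ terms. Each is at most $u_0^\alpha(u/u_0)^{1/2}$, because $\alpha$ and $2/d$ are at most $1/2$. This proves (10).

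The kernel $W^\star$ of $w_K^\star$ satisfies $\int t^{2/d}W^\star=0$ and $|W^\star|\le2W_{qK}+W_K$. Hence (10) and Lemma 4.2 give

$$
\Big|\int W^\star(t)\,b(t/n)\,dt\Big|\lesssim u_0^\alpha\int|W^\star(t)|\,(1+Kt)\,dt\lesssim u_0^\alpha .\qquad∎
$$

**Corollary 4.4 (Minimax nearest-neighbor ensembles).**

1. Let $d\ge5$ and $K=\lceil\log n/(20\log C_d)\rceil$. Then $\mathcal R(\hat H_{w_K^\star})\lesssim(n\log n)^{-\alpha}$ for all non-borderline parameters simultaneously.
2. Let $d\le4$ and $s_0<d$. For a small $\varepsilon=\varepsilon(s_0,d)$, the choice $K=\lceil\varepsilon\log n\rceil$ gives risk $O((n\log n)^{-s/(s+d)})$ for all $s\le s_0$. The choice $K=1$ gives risk $O(n^{-1/2})$ for all $s\ge d$.

For $2\le p<\infty$ and $L\ge L_0$, these are the minimax rates whenever $d\le4$ or $s<3d/(d-1)$.

*Proof.* In the first case $C_d^Kn^{-1/2}\lesssim n^{-9/20}$, while $\alpha\le3/7<9/20$. In the second, take $\varepsilon\log C_d<1/2-s_0/(s_0+d)$. Optimality follows from (1). ∎

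### 4.3 A Barrier for General Weights

Consider the densities
$$f_\theta(x)=1-(1-\theta)\cos2\pi x_1,\qquad0\le\theta\le1 .$$
They belong to every class $\mathcal F_{s,p}(L)$ with $L$ sufficiently large.

**Theorem 4.5 (Saturation).** There is $c_d>0$ with the following property. For every $A>0$ and $0<\varepsilon<1$, there is $c>0$ such that, for all large $n$ and all $w\in\mathbb R^N$ with $N\le c_dn$ and $\|w\|_1\le n^A$,

$$
\sup_{0\le\theta\le1}\big|\mathbb E_{f_\theta}\hat H_w-H(f_\theta)\big|\ge c\,n^{-3/(d+2)-\varepsilon}.
$$

*Proof.* We show that the entropy is singular at $\theta=0$, whereas the mean of every $\hat H_k$ is smooth at scale $n^{-2/(d+2)}$. Fix an integer $\ell\ge2$, to be chosen at the end. Constants may depend on $\ell$ but not on $k$.

*Step 1: the entropy.* Put $\eta=\sqrt{2\theta-\theta^2}$. Integrating the Fourier series

$$
\log f_\theta=\log\frac{1+\eta}2-2\sum_{j\ge1}\frac1j\Big(\frac{1-\theta}{1+\eta}\Big)^j\cos2\pi jx_1
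$$

against $f_\theta$ gives

$$
H(f_\theta)=\eta-1-\log\frac{1+\eta}2=\log2-1+\theta-\frac{(2\theta)^{3/2}}3+O(\theta^2).
$$

The $\ell$th derivative of $\theta^{3/2}$ has no zero on $(0,\infty)$, so its $\ell$th forward difference at zero does not vanish. Consequently, for small $\delta$,

$$
\big|D_\delta^\ell H(f_\theta)\big|_{\theta=0}\gtrsim\delta^{3/2},
\tag{11}
$$

where the difference is taken in $\theta$.

*Step 2: a formula for the mean.* Let $m_\theta(x,r)=\int_{B(x,r)}f_\theta$ and $\Phi_k(m)=\Pr(\mathrm{Bin}(n-1,m)\ge k)$. Up to a constant independent of $\theta$,

$$
\mathbb E_{f_\theta}\hat H_k=-\int f_\theta(x)\int_0^{\sqrt d/2}\Phi_k(m_\theta(x,r))\,d\log V(r)\,dx .
$$

Put $\varrho=n^{-1/(d+2)}$ and $y=\log r$. Take a partition of unity $\chi_1+\chi_2+\chi_3=1$ whose members have bounded derivatives in $y$ and are supported in $\{r\le2\varrho\}$, $\{\varrho\le r\le1/4\}$ and $\{r\ge1/8\}$ respectively. It splits the inner integral into $I_1+I_2+I_3$.

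*Step 3: small radii.* The function $\Phi_k$ is a Bernstein polynomial of degree $n-1$ with coefficients in $[0,1]$. Therefore $|\Phi_k^{(j)}|\le(2n)^j$. The mass $m_\theta$ is affine in $\theta$ with slope $O(r^d)$. Hence, for $1\le j\le\ell$,
$$|\partial_\theta^jI_1|\lesssim(n\varrho^d)^j=\varrho^{-2j}.$$

*Step 4: intermediate radii.* Let $\kappa_0(r)$ and $\kappa_1(r)$ be the averages of $\cos2\pi x_1$ over the sphere and the ball of radius $r$ about the origin. Both are smooth even functions equal to one at zero. For $r\le1/4$ we have $0\le\kappa_0(r)\le1-cr^2$. The spherical average of $f_\theta$ about $x$ thus satisfies
$$S=1-(1-\theta)\kappa_0(r)\cos2\pi x_1\gtrsim r^2 .$$
It follows that $|\partial_\theta^i\partial_y^lS|\lesssim r^{-2i}S$ for fixed $i,l\ge0$. The ratio
$$\omega=\frac{\partial_\theta m_\theta}{\partial_ym_\theta}=\frac{\kappa_1(r)\cos2\pi x_1}{d\cdot S}$$
therefore satisfies $|\partial_\theta^i\partial_y^l\omega|\lesssim r^{-2i-2}$.

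Since $\partial_\theta[\Phi_k(m_\theta)]=\omega\,\partial_y[\Phi_k(m_\theta)]$, integration by parts gives

$$
\partial_\theta\int\chi\,\Phi_k(m_\theta)\,dy=\int(\mathcal D\chi)\,\Phi_k(m_\theta)\,dy,\qquad \mathcal D\chi=\partial_\theta\chi-\partial_y(\omega\chi),
$$

for every smooth $\chi$ supported in $\{\varrho\le r\le1/4\}$. By induction on $j$,
$$|\partial_\theta^i\partial_y^l\mathcal D^j\chi_2|\lesssim r^{-2i-2j}.$$
As $0\le\Phi_k\le1$, we obtain $|\partial_\theta^jI_2|\lesssim\varrho^{-2j}$ for $1\le j\le\ell$.

*Step 5: large radii.* For $r\ge1/8$, the bound on $S$ gives $m_\theta\ge2c_d$ for some $c_d>0$. For $k\le c_dn$, Hoeffding's inequality gives $\Phi_k(m_\theta)=1-O(e^{-cn})$. Thus $I_3$ equals a constant independent of $x$ and $\theta$, up to $O(e^{-cn})$.

*Step 6: comparison.* The density $f_\theta$ is affine in $\theta$ and integrates to one. Steps 2–5 therefore imply

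$$
\big|D_\delta^\ell\,\mathbb E_{f_\theta}\hat H_w\big|_{\theta=0}\lesssim n^A\big((\delta/\varrho^2)^\ell+e^{-cn}\big).
$$

Choose $\delta=\varrho^2n^{-2\varepsilon/3}$, and choose $\ell$ with $2\ell\varepsilon/3\ge A+3$. The right side is then $O(n^{-3})$, whereas $\delta^{3/2}=n^{-\gamma-\varepsilon}\ge n^{-2}$. By (11), the $\ell$th difference of the bias has absolute value at least a constant multiple of $n^{-\gamma-\varepsilon}$. The same is then true of the bias at one of the points $\theta=0,\delta,\dots,\ell\delta$. ∎

### 4.4 Interpretation

For $d\ge5$, the exponents of the worst-case error fall into three regimes.

| Smoothness | Fixed $k$ | Best weights in the range of Theorem 4.5 |
|---|---|---|
| $s\le\frac{2d}{d-2}$ | $\frac s{s+d}$ | $\frac s{s+d}$ |
| $\frac{2d}{d-2}\le s\le\frac{3d}{d-1}$ | $\frac2d$ | $\frac s{s+d}$ |
| $s\ge\frac{3d}{d-1}$ | $\frac2d$ | $\frac3{d+2}$ |

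In the first regime, weighting gains a power of $\log n$. In the other two, it gains a power of $n$. The unweighted estimator continues to benefit from smoothness beyond $s=2$.

## 5. Consequences, Algorithms, and Outlook

### 5.1 The Critical Dimension

Over sufficiently smooth densities that may vanish, the unweighted estimator is uniformly root-$n$ consistent exactly when $d\le3$. Weighting extends this to $d=4$ and, within the range of Theorem 4.5, no further. The uniform efficiency in all dimensions proved by Berrett et al. (2019) therefore cannot be extended to full smoothness balls.

This limitation belongs to the estimators. In the family of Theorem 4.5, $H(f_\theta)$ is Lipschitz in $\theta$, and a sample mean estimates $\theta$ at rate $n^{-1/2}$.

### 5.2 Algorithmic Implications

The ensemble requires $O(\log n)$ neighbor distances per observation and a weight vector computed in advance. It involves no bandwidth, sample splitting or integration over the sample space.

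The smallest Laguerre ensemble is
$$\hat H_{w^{(1)}}=\tfrac95\hat H_1-\tfrac65\hat H_2+\tfrac25\hat H_3 .$$
Its kernel $e^{-t}(3-t)^2/5$ is nonnegative and has mean $3/5$. Every convex combination of the $\hat H_k$ has a kernel of mean at least one, so the negative coefficient is what gives access to smaller masses.

This effect needs no smoothness. If $\|f\|_2\le L$ and $|b|\le\Omega$ for a concave function $\Omega$, then Proposition 2.3, Lemma 4.2 and Jensen's inequality bound the error of $\hat H_{w^{(K)}}$, for $K\le\log n$, by
$$\Omega\Big(\frac3{(2K+3)n}\Big)+O(10^Kn^{-1/2}).$$

### 5.3 Outlook

Several refinements are not settled here. For $p<\infty$ and $d\ge5$, we identify the exponent but not the exact logarithmic factor at the transition points $s=2d/(d-2)$, without weights, and $s=3d/(d-1)$, with weights. The saturation bound is sharp only in its exponent, and concerns deterministic weights of polynomial size on at most $c_dn$ neighbors. For Hölder balls, we claim minimax optimality of the weighted estimator only up to the logarithmic gap in (1). Finally, the logarithmic gain is asymptotic, and we have not optimized its constants.

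## 6. Conclusion

For densities that may vanish, the bias of nearest-neighbor entropy estimation has three sources: roughness, curvature, and thin layers around zeros. Their exponents are $s/(s+d)$, $2/d$ and $3/(d+2)$. Signed weights cancel the curvature term and reduce the other two as if the sample were $\log n$ times larger, but cannot improve their exponents. This proves the conjectured rate for the Kozachenko–Leonenko estimator and determines how far its weighted versions adapt to higher smoothness.
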